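\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\mf}{\mathfrak}
\DeclareMathOperator{\diag}{diag}

\title{\bf Linear Quadratic Mean-Field Type Stackelberg Stochastic Differential Games by Completion of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We give a short proof of the closed-loop solvability results of Li and Shi for linear quadratic mean-field type Stackelberg games with deterministic coefficients and indefinite weights. One completion-of-squares identity treats both players. For the follower, it gives necessity and sufficiency together. For the leader, a Lagrange multiplier replaces the forward-backward system by a forward one, to which the identity applies again. Provided the Riccati equations are solvable and the inverse matrices in them are bounded, this yields the feedback form of any optimal control of the leader, and its value. Without boundedness, the feedback form is proved whenever the adjoint process occurring in it exists, as the original statement presupposes. With bounded inverses, the positivity constraints that Li and Shi attach to the Riccati equations also imply that an optimal strategy exists.

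\section{Introduction}

In a Stackelberg game \cite{St}, a leader commits to a control and a follower replies optimally. The leader therefore minimizes a cost subject to the optimality of another player. For {\it linear quadratic} (LQ for short) stochastic games, Yong \cite{Y02} expressed this constraint by a {\it forward-backward stochastic differential equation} (FBSDE for short), and found a feedback form in a state of twice the original dimension. Lin et al.\ \cite{LJZ} treated mean-field type systems. For zero-sum games see Sun et al.\ \cite{SWW}, for graphon games under Riccati and convexity assumptions see Chen and Shi \cite{CS}, and for a different, time-consistent solution concept see L\"u et al.\ \cite{LMW}.

Closed-loop solvability asks for one feedback law that is optimal for every initial state. It was characterized by Riccati equations in Sun and Yong \cite{SY} and Sun et al.\ \cite{SLY}. Li et al.\ \cite{LSY} settled mean-field type control problems through a matrix minimum principle.

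Li and Shi \cite{LS}, extending \cite{LS21}, carried this theory to mean-field type Stackelberg games. Their main result has two halves: a characterization of the follower's closed-loop solvability \cite[Theorem 3.1]{LS}, and a representation of the leader's optimal strategy and value \cite[Theorems 4.2, 4.3]{LS}. For each player they form a closed-loop optimality system, pass to a homogeneous problem, decouple it, and restore the inhomogeneous terms. They report that completion of squares fails for the leader, and leave sufficiency open.

The present paper proves both halves from one identity, Lemma \ref{square}. Its contributions are the following.
\begin{itemize}
\item[(i)] The follower's theorem is proved under the original hypotheses (Theorem \ref{follower}). No maximum principle, optimality system or auxiliary homogeneous problem is needed. The sign condition, for which \cite{LS} refers to \cite{LSY}, comes from the same identity.
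\item[(ii)] The leader's Riccati equations are shown to be the ordinary Riccati equation of a {\it forward} LQ functional. If they are solvable with bounded inverse matrices, this functional has exactly one critical point. That gives the leader's theorems, together with a value formula requiring no further equations (Theorem \ref{leader}, Corollary \ref{value}). Proposition \ref{unbounded} covers unbounded inverses, provided the adjoint process in the statement exists.
\item[(iii)] If the Riccati equations are solvable with bounded inverses and satisfy the positivity constraints of \cite{LS}, the strategy is optimal (Theorem \ref{converse}). No convexity is assumed.
\end{itemize}

Several ideas are borrowed. The splitting into mean and fluctuation follows Yong \cite{Y13}. The homogeneous case of Lemma \ref{square} without mean-field terms is in \cite{SLY}, and L\"u \cite{Lu} and \cite{LS} also reach Riccati equations through Lyapunov equations. Accumulating multipliers in an extra state is the saddle-point method of Marcet and Marimon \cite{MM}, used for discrete-time LQ models by Svensson and Williams \cite{SW}. Hu et al.\ \cite{HJX} complete squares for controlled FBSDEs in another way, through a sequence of auxiliary Riccati equations.

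Section 2 fixes the notation and proves the identity. Sections 3 and 4 treat the follower and the leader, and Section 5 concludes.

\section{Problem formulation and preliminaries}

Fix $0\le t<T$. Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathscr F_s\}$. We write $L^p$ for the usual spaces of deterministic functions on $[t,T]$. The spaces $L^2_{\mathbb F}$ and $L^{1,2}_{\mathbb F}$ consist of the progressively measurable $f$ with $\E\int|f|^2ds<\infty$ and $\E(\int|f|ds)^2<\infty$, respectively. Integrals without limits are over $[t,T]$, relations between functions of time hold almost everywhere, and
\[
\ip{\xi}{\eta}:=\E[\xi^\top\eta].
\]

A {\it pair} $M=[M',M'']$ of deterministic matrices acts on random vectors by
\[
M\xi:=M'(\xi-\E\xi)+M''\E\xi,\qquad\text{and we put}\quad M^\circ:=[M',M'].
\]
Since $\E$ and $I-\E$ are complementary orthogonal projections, sums, products and adjoints $M^\top$ are computed componentwise. Inverses, pseudo-inverses $M^\dagger$, determinants and inequalities are also meant componentwise. A term $Ax+\hat A\E x$ of \cite{LS} is the pair $[A,A+\hat A]$ applied to $x$, and we call this pair $A$ again. The other coefficients and weights are treated alike, and $g+\hat g$ is called $g$.

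If $dx_i=\mu_i ds+\gamma_i dW$ with $\mu_i\in L^{1,2}_{\mathbb F}$, $\gamma_i\in L^2_{\mathbb F}$ and square integrable initial values, and $P$ is an absolutely continuous pair, It\^o's formula gives
\begin{equation}\label{ito}
d(Px_1)=(\dot Px_1+P\mu_1)ds+P^\circ\gamma_1dW,\qquad
\tfrac{d}{ds}\ip{x_1}{x_2}=\ip{\mu_1}{x_2}+\ip{x_1}{\mu_2}+\ip{\gamma_1}{\gamma_2}.
\end{equation}

For $\tau\in[t,T)$, a square integrable $\mathscr F_\tau$-measurable $\xi$ in $\mathbb R^n$ and a control $u\in L^2_{\mathbb F}$, consider
\begin{gather}
dx=(Ax+Bu+b)ds+(Cx+Du+\sigma)dW,\qquad x(\tau)=\xi,\label{state}\\
J(\tau,\xi;u)=\ip{Gx(T)+2g}{x(T)}+\int_\tau^T\big[\ip{Qx+2q}{x}+\ip{Ru+2Sx+2\rho}{u}\big]ds.\label{cost}
\end{gather}
The coefficients denoted by capital letters are pairs. We call the data {\it admissible} if $G,Q,R$ are symmetric, $g$ is square integrable and $\mathscr F_T$-measurable, and
\[
A,Q\in L^1,\quad B,C,S\in L^2,\quad D,R\in L^\infty,\quad b,q\in L^{1,2}_{\mathbb F},\quad\sigma,\rho\in L^2_{\mathbb F}.
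\]

The only result we quote is linear well-posedness. For admissible data, (\ref{state}) and the {\it backward stochastic differential equation} (BSDE for short)
\[
-d\eta=(A^\top\eta+C^\top\zeta+q)ds-\zeta dW,\qquad\eta(T)=g,
\]
have unique adapted solutions with $\E\sup_s(|x|^2+|\eta|^2)<\infty$ and $\zeta\in L^2_{\mathbb F}$. For matrix coefficients see \cite[Section 2]{SY}. Pairs reduce to that case. In (\ref{state}), one first finds $\E x$ from a linear ODE. In the BSDE the extra terms are deterministic, so they leave $\zeta$ unchanged and shift $\eta$ by the solution of a linear ODE.

Consequently, for each pair $\Theta\in L^2$, the map $v\mapsto u=\Theta x+v$ is an affine bijection of $L^2_{\mathbb F}$. Comparing a feedback law with all feedback laws is thus the same as comparing it with all controls.

\begin{mydef}
A strategy $(\Theta,v)\in L^2\times L^2_{\mathbb F}$ is {\it optimal at $\tau$} if $J(\tau,\xi;\Theta x+v)\le J(\tau,\xi;u)$ for all $\xi$ and $u$. It is {\it closed-loop optimal on $[t,T]$} if it is optimal at every $\tau\in[t,T)$.
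\end{mydef}

In the game, $u=(u_1,u_2)$ with $u_i\in\mc U_i$, the space $L^2_{\mathbb F}$ of $\mathbb R^{m_i}$-valued processes. Accordingly $B=(B_1\ B_2)$ and $D=(D_1\ D_2)$. Player $i$ has a cost $J_i$ of the form (\ref{cost}), with weights $G^i,g^i,Q^i,q^i$ and
\[
S^i=\begin{pmatrix}S^i_1\\S^i_2\end{pmatrix},\qquad
R^i=\begin{pmatrix}R^i_{11}&R^i_{21}\\R^i_{12}&R^i_{22}\end{pmatrix},\qquad
\rho^i=\begin{pmatrix}\rho^i_1\\\rho^i_2\end{pmatrix}.
\]
Player 1 follows and Player 2 leads. The next assumption is (H1)--(H2) of \cite{LS}.
\begin{itemize}
\item[\bf(A1)] The data of $J_1$ and of $J_2$ are admissible.
\end{itemize}

We return to (\ref{state})--(\ref{cost}). For a pair $\Theta\in L^2$, put $A_\Theta=A+B\Theta$, $C_\Theta=C+D\Theta$ and $Q_\Theta=Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta$. Consider
\begin{gather}
\dot P+PA_\Theta+A_\Theta^\top P+C_\Theta^\top P^\circ C_\Theta+Q_\Theta=0,\qquad P(T)=G,\label{lyap}\\
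-d\eta=\big[A_\Theta^\top\eta+C_\Theta^\top(\zeta+P^\circ\sigma)+Pb+q+\Theta^\top\rho\big]ds-\zeta dW,\qquad\eta(T)=g.\label{bsde}
\end{gather}
Both equations are linear and uniquely solvable. Since $P^\top$ also solves (\ref{lyap}), $P$ is symmetric. Set
\begin{equation}\label{SLr}
\Sigma=R+D^\top P^\circ D,\qquad L=B^\top P+D^\top P^\circ C+S,\qquad r=B^\top\eta+D^\top(\zeta+P^\circ\sigma)+\rho.
\end{equation}
Then $\Theta$ enters (\ref{bsde}) only through the term $\Theta^\top r$, and (\ref{lyap}) expands to
\begin{equation}\label{lyap2}
\dot P+PA+A^\top P+C^\top P^\circ C+Q+(PB+C^\top P^\circ D+S^\top)\Theta+\Theta^\top(L+\Sigma\Theta)=0.
\end{equation}

\begin{mylem}\label{square}
For admissible data and any strategy $(\Theta,v)$,
\begin{equation}\label{identity}
J(\tau,\xi;\Theta x+v)=c(\tau,\xi)+\int_\tau^T\ip{\Sigma v+2r+2(L+\Sigma\Theta)x}{v}ds,
\end{equation}
where $c(\tau,\xi)=\ip{P(\tau)\xi+2\eta(\tau)}{\xi}+\int_\tau^T[\ip{P^\circ\sigma+2\zeta}{\sigma}+2\ip{\eta}{b}]ds$.
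\end{mylem}

\begin{proof}
With $\mu=Bv+b$ and $\gamma=Dv+\sigma$, we have $dx=(A_\Theta x+\mu)ds+(C_\Theta x+\gamma)dW$. By (\ref{ito}),
\begin{align*}
\tfrac d{ds}\ip{Px}{x}&=-\ip{Q_\Theta x}{x}+2\ip{P\mu+C_\Theta^\top P^\circ\gamma}{x}+\ip{P^\circ\gamma}{\gamma},\\
\tfrac d{ds}\,2\ip{\eta}{x}&=-2\ip{Pb+C_\Theta^\top P^\circ\sigma+q+\Theta^\top\rho}{x}+2\ip{\eta}{\mu}+2\ip{\zeta}{\gamma}.
\end{align*}
The integrand of $J$ is $\ip{Q_\Theta x+2q+2\Theta^\top\rho}{x}+\ip{Rv+2(S+R\Theta)x+2\rho}{v}$. Add these three expressions and integrate over $[\tau,T]$.
\end{proof}

\section{Optimization problem of the follower}

Fix $u_2\in\mc U_2$. Apart from the term $\int\ip{R^1_{22}u_2+2\rho^1_2}{u_2}ds$, the follower faces (\ref{state})--(\ref{cost}) with coefficients $A,B_1,C,D_1,G^1,Q^1,S^1_1,R^1_{11}$, with $g=g^1$, and with $b,\sigma,q,\rho$ replaced by
\[
b+B_2u_2,\qquad\sigma+D_2u_2,\qquad q^1+S_2^{1\top}u_2,\qquad\rho^1_1+R^1_{21}u_2.
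\]
For a symmetric pair $P_1$, put
\[
\Sigma_1=R^1_{11}+D_1^\top P_1^\circ D_1,\qquad L_1=B_1^\top P_1+D_1^\top P_1^\circ C+S^1_1,\qquad\Theta_1=-\Sigma_1^\dagger L_1.
\]
The two Riccati equations of \cite[Section 3]{LS} and their side conditions are the components of
\begin{gather}
\dot P_1+P_1A+A^\top P_1+C^\top P_1^\circ C+Q^1-L_1^\top\Sigma_1^\dagger L_1=0,\qquad P_1(T)=G^1,\label{ric1}\\
\Sigma_1\ge0,\qquad\Sigma_1\Sigma_1^\dagger L_1=L_1,\qquad\Theta_1\in L^2.\label{reg1}
\end{gather}
For $\Theta=\Theta_1$, the BSDE (\ref{bsde}) and the process $r$ become
\begin{gather}
-d\eta_1=(\tilde A^\top\eta_1+\tilde C^\top\zeta_1+Nu_2+f)ds-\zeta_1dW,\qquad\eta_1(T)=g^1,\label{bsde1}\\
r_1=r_1[u_2]=B_1^\top\eta_1+D_1^\top\zeta_1+\Sigma_{12}u_2+e,\notag
\end{gather}
where
\begin{gather*}
\tilde A=A+B_1\Theta_1,\quad\tilde C=C+D_1\Theta_1,\quad\Sigma_{12}=R^1_{21}+D_1^\top P_1^\circ D_2,\quad e=D_1^\top P_1^\circ\sigma+\rho^1_1,\\
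N=P_1B_2+C^\top P_1^\circ D_2+S_2^{1\top}+\Theta_1^\top\Sigma_{12},\qquad f=P_1b+\tilde C^\top P_1^\circ\sigma+\Theta_1^\top\rho^1_1+q^1.
\end{gather*}
The following is \cite[Theorem 3.1]{LS}.

\begin{mythm}\label{follower}
Assume (A1) and fix $u_2\in\mc U_2$. The follower has a closed-loop optimal strategy on $[t,T]$ if and only if (\ref{ric1}) has a symmetric solution satisfying (\ref{reg1}) and the solution of (\ref{bsde1}) satisfies
\begin{equation}\label{reg2}
\Sigma_1\Sigma_1^\dagger r_1=r_1,\qquad\Sigma_1^\dagger r_1\in\mc U_1.
\end{equation}
The closed-loop optimal strategies are then exactly
\begin{equation}\label{all}
\Theta=\Theta_1+(I-\Sigma_1^\dagger\Sigma_1)\theta,\qquad v=-\Sigma_1^\dagger r_1+(I-\Sigma_1^\dagger\Sigma_1)\nu,\qquad\theta\in L^2,\ \nu\in\mc U_1,
\end{equation}
and the follower's value is
\begin{equation}\label{V1}
\begin{aligned}
V_1(t,\xi;u_2)=\ip{P_1(t)\xi+2\eta_1(t)}{\xi}+\int\big[&\ip{P_1^\circ(\sigma+D_2u_2)+2\zeta_1}{\sigma+D_2u_2}+2\ip{\eta_1}{b+B_2u_2}\\
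&+\ip{R^1_{22}u_2+2\rho^1_2}{u_2}-\ip{\Sigma_1v}{v}\big]ds.
\end{aligned}
\end{equation}
\end{mythm}

\begin{proof}
Take any strategy $(\Theta,v)$, with $P,\eta,\zeta,\Sigma,L,r$ given by (\ref{lyap})--(\ref{SLr}). We claim that it is closed-loop optimal if and only if
\begin{equation}\label{three}
K:=L+\Sigma\Theta=0,\qquad\Sigma v+r=0,\qquad\Sigma\ge0.
\end{equation}
Sufficiency is immediate from (\ref{identity}). For necessity it is enough to show that optimality at a time $\tau>0$ implies (\ref{three}) on $[\tau,T]$.

The closed-loop state is $x^\xi$ plus a process not depending on $\xi$, where $dx^\xi=A_\Theta x^\xi ds+C_\Theta x^\xi dW$ and $x^\xi(\tau)=\xi$. By (\ref{identity}), replacing $v$ by $v+w$ changes the cost by
\[
2\int_\tau^T\ip{Kx^\xi}{w}ds+(\text{terms not depending on }\xi)\ \ge\ 0.
\]
A linear function of $\xi$ that is bounded below vanishes. As $w$ is arbitrary, $Kx^\xi=0$ for every $\xi$. Let $\dot\Psi=A_\Theta\Psi$, $\Psi(\tau)=I$, and let $a\in\mathbb R^n$. For $\xi=a$ we get $0=\E[Kx^\xi]=K''\Psi''a$. For $\xi=W(\tau)a$ we have $\E x^\xi=0$, so $0=\E[W(\tau)Kx^\xi]=\tau K'\Psi'a$. Since $\Psi$ is invertible, $K=0$.

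Now $v$ minimizes $\int_\tau^T\ip{\Sigma v+2r}{v}ds$. Hence $\Sigma v+r=0$, and $\int_\tau^T\ip{\Sigma w}{w}ds\ge0$ for all $w$. Taking $w$ deterministic, and then $W(\tau)$ times a deterministic function, gives $\Sigma\ge0$. This proves the claim.

The rest is linear algebra. Because $\Sigma^\dagger\Sigma$ is an orthogonal projection, the equation $\Sigma z=-y$ has a square integrable solution exactly when $\Sigma\Sigma^\dagger y=y$ and $\Sigma^\dagger y$ is square integrable. Its solutions are then $-\Sigma^\dagger y+(I-\Sigma^\dagger\Sigma)z_0$. So, with $(P_1,\eta_1,\zeta_1)=(P,\eta,\zeta)$, condition (\ref{three}) is the same as (\ref{reg1}), (\ref{reg2}) and (\ref{all}) together. These relations give $L^\top\Theta=-L^\top\Sigma^\dagger L$ and $\Theta^\top r=\Theta_1^\top r$. Under them, therefore, (\ref{lyap2}) is the same equation as (\ref{ric1}), and (\ref{bsde}) is the same as (\ref{bsde1}). Both implications follow.

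Finally, (\ref{identity}) gives (\ref{V1}) at every initial time. The value thus determines $P_1$, so (\ref{all}) lists all optimal strategies.
\end{proof}

\begin{Remark}
The definition in \cite{LS}, like ours, quantifies over initial times. For $t>0$ the proof shows that optimality at $t$ alone is equivalent. Optimality at $0$ alone is weaker, because $\mathscr F_0$ is trivial; compare \cite[Example 2.7]{LSY}.
\end{Remark}

\section{Optimization problem of the leader}

As in \cite{LS}, we now take $\Sigma_1$ invertible. We first treat bounded inverses; see Proposition \ref{unbounded} for the other case.
\begin{itemize}
\item[\bf(A2)] (\ref{ric1})--(\ref{reg1}) has a symmetric solution, and $\Sigma_1^{-1}\in L^\infty$.
\end{itemize}
Fix $\xi$ and put $F(v,u_2)=J_2(t,\xi;\Theta_1x+v,u_2)$, a continuous quadratic functional on $\mc U_1\times\mc U_2$. By Theorem \ref{follower}, the leader minimizes
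\[
\hat J_2(u_2)=F(v[u_2],u_2),\qquad v[u_2]:=-\Sigma_1^{-1}r_1[u_2].
\]
Instead of substituting $v[u_2]$, we introduce a multiplier $w\in\mc U_1$. For $U=(v,w,u_2)$, set
\begin{equation}\label{lagr}
\bs J(U)=F(v,u_2)+2\int\ip{\Sigma_1v+r_1[u_2]}{w}ds.
\end{equation}
Thus
\begin{equation}\label{anyw}
\hat J_2(u_2)=\bs J(v[u_2],w,u_2)\qquad\text{for every }w.
\end{equation}
To remove the BSDE from (\ref{lagr}), let
\begin{equation}\label{p}
dp=(\tilde Ap+B_1w)ds+(\tilde Cp+D_1w)dW,\qquad p(t)=0.
\end{equation}
Applying (\ref{ito}) to $\ip{\eta_1}{p}$ gives
\begin{equation}\label{dual}
\int\ip{B_1^\top\eta_1+D_1^\top\zeta_1}{w}ds=\ip{g^1}{p(T)}+\int\ip{Nu_2+f}{p}ds.
\end{equation}
Hence {\it $\bs J$ has the forward form (\ref{state})--(\ref{cost})}, with state $X=(x,p)$, initial state $X_0=(\xi,0)$ and control $U$. Its data, which we write in bold, are admissible:
\begin{gather*}
\bs A=\diag(\tilde A,\tilde A),\quad\bs C=\diag(\tilde C,\tilde C),\quad
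\bs B=\begin{pmatrix}B_1&0&B_2\\0&B_1&0\end{pmatrix},\quad
\bs D=\begin{pmatrix}D_1&0&D_2\\0&D_1&0\end{pmatrix},\\
\bs G=\diag(G^2,0),\qquad\bs Q=\diag(Q^2+S_1^{2\top}\Theta_1+\Theta_1^\top S^2_1+\Theta_1^\top R^2_{11}\Theta_1,\ 0),\\
\bs S=\begin{pmatrix}S^2_1+R^2_{11}\Theta_1&0\\0&0\\S^2_2+R^2_{12}\Theta_1&N^\top\end{pmatrix},\quad
\bs R=\begin{pmatrix}R^2_{11}&\Sigma_1&R^2_{21}\\\Sigma_1&0&\Sigma_{12}\\R^2_{12}&\Sigma_{12}^\top&R^2_{22}\end{pmatrix},\quad
\bs\rho=\begin{pmatrix}\rho^2_1\\e\\\rho^2_2\end{pmatrix},\\
\bs b=(b,0),\qquad\bs\sigma=(\sigma,0),\qquad\bs g=(g^2,g^1),\qquad\bs q=(q^2+\Theta_1^\top\rho^2_1,\ f).
\end{gather*}

To state the result in the form of \cite{LS}, split $U$ into $U_0=(v,w)$ and $u_2$, and index the corresponding blocks by $0$ and $2$. Then
\[
\bs R_{00}^{-1}=\begin{pmatrix}0&\Sigma_1^{-1}\\\Sigma_1^{-1}&-\Sigma_1^{-1}R^2_{11}\Sigma_1^{-1}\end{pmatrix}.
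\]
All the leader's coefficients in \cite{LS} are blocks of a single Schur complement:
\begin{equation}\label{schur}
\begin{aligned}
\begin{pmatrix}
\mc H&\mc A^\top&\mc C^\top&\mc N&\mf f\\
\mc A&\mc M&\mc F&\mc B&\mf b\\
\mc C&\mc F^\top&\mc K&\mc D&\mf s\\
\mc N^\top&\mc B^\top&\mc D^\top&\mc R&\mf r
\end{pmatrix}
:={}&\begin{pmatrix}
\bs Q&\bs A^\top&\bs C^\top&\bs S_2^\top&\bs q\\
\bs A&0&0&\bs B_2&\bs b\\
\bs C&0&0&\bs D_2&\bs\sigma\\
\bs S_2&\bs B_2^\top&\bs D_2^\top&\bs R_{22}&\bs\rho_2
\end{pmatrix}\\
&-\begin{pmatrix}\bs S_0^\top\\\bs B_0\\\bs D_0\\\bs R_{20}\end{pmatrix}\bs R_{00}^{-1}
\begin{pmatrix}\bs S_0&\bs B_0^\top&\bs D_0^\top&\bs R_{02}&\bs\rho_0\end{pmatrix}.
\end{aligned}
\end{equation}
For example,
\[
\mc K=-\bs D_0\bs R_{00}^{-1}\bs D_0^\top=
\begin{pmatrix}0&-D_1\Sigma_1^{-1}D_1^\top\\-D_1\Sigma_1^{-1}D_1^\top&D_1\Sigma_1^{-1}R^2_{11}\Sigma_1^{-1}D_1^\top\end{pmatrix}
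\]
is $[\tilde{\mc K},\check{\mc K}]$ in the notation of \cite[Section 4]{LS}. Multiplying out likewise gives $\mc A=[\tilde{\mc A},\check{\mc A}]$, and so on, with $\mc R=[\tilde R,\check R]$. The processes $\mf f,\mf b,\mf s,\mf r$ are $\tilde{\bs f}+\check{\bs f}$, $\tilde{\bs b}+\check{\bs b}$, $\tilde{\bs\sigma}+\check{\bs\sigma}$, $\tilde\rho+\check\rho$ there. We denote by $h_1,\dots,h_4$ the rows of (\ref{schur}) applied to the column $(X,Y,Z,u_2,1)$.

For a pair $P_2$ of $2n\times2n$ matrices, not assumed symmetric, put
\begin{gather*}
\Lambda=(I-P_2^\circ\mc K)^{-1},\qquad\Sigma_2=\mc R+\mc D^\top\Lambda P_2^\circ\mc D,\\
\Theta_2=-\Sigma_2^{-1}\big[\mc N^\top+\mc B^\top P_2+\mc D^\top\Lambda P_2^\circ(\mc C+\mc F^\top P_2)\big].
\end{gather*}
The leader's two Riccati equations in \cite{LS} are the components of
\begin{equation}\label{ric2}
\begin{aligned}
0={}&\dot P_2+\mc A^\top P_2+P_2\mc A+\mc H+P_2\mc MP_2+(\mc N+P_2\mc B)\Theta_2\\
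&+(\mc C^\top+P_2\mc F)\Lambda P_2^\circ(\mc C+\mc F^\top P_2+\mc D\Theta_2),\qquad P_2(T)=\bs G.
\end{aligned}
\end{equation}
The associated BSDE is
\begin{equation}\label{bsde2}
-d\eta_2=\varphi\,ds-\zeta_2dW,\qquad\eta_2(T)=\bs g,
\end{equation}
where
\begin{align*}
v_2&=-\Sigma_2^{-1}\big\{\mc B^\top\eta_2+\mc D^\top\Lambda[P_2^\circ(\mc F^\top\eta_2+\mf s)+\zeta_2]+\mf r\big\},\\
\varphi&=(\mc A^\top+P_2\mc M)\eta_2+(\mc N+P_2\mc B)v_2+P_2\mf b+\mf f\\
&\quad+(\mc C^\top+P_2\mc F)\Lambda[P_2^\circ(\mc F^\top\eta_2+\mc Dv_2+\mf s)+\zeta_2].
\end{align*}
The closed-loop system of \cite[Theorem 4.2]{LS} is
\begin{equation}\label{closed}
dX=h_2ds+h_3dW,\qquad X(t)=X_0,
\end{equation}
with
\begin{equation}\label{feedback}
u_2=\Theta_2X+v_2,\qquad Y=P_2X+\eta_2,\qquad Z=\Lambda[P_2^\circ(\mc CX+\mc F^\top Y+\mc Du_2+\mf s)+\zeta_2].
\end{equation}
\begin{itemize}
\item[\bf(A3)] (\ref{ric2}) has an absolutely continuous solution with $\Lambda,\Sigma_2^{-1}\in L^\infty$.
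\end{itemize}
The bounds in (A2) and (A3) are automatic if $D_i,R^i$ are continuous and the inverses exist at every time. The next lemma says that these formulas are the ordinary LQ formulas for $\bs J$.

\begin{mylem}\label{same}
Assume (A1)--(A3). Define $\bs\Sigma,\bs L,\bs r$ by (\ref{SLr}) from the bold data and $P_2,\eta_2,\zeta_2$. Then $\bs\Sigma^{-1}\in L^\infty$. For the bold data and $\bs\Theta=-\bs\Sigma^{-1}\bs L$, the pair $P_2$ solves (\ref{lyap}), and (\ref{bsde2}) is the equation (\ref{bsde}). Moreover, (\ref{closed}) is the state equation under the feedback $U=\bs\Theta X-\bs\Sigma^{-1}\bs r$, whose last component is $\Theta_2X+v_2$.
\end{mylem}

\begin{proof}
Fix a time and arbitrary random vectors $X,\eta_2,\zeta_2$. With $Y=P_2X+\eta_2$, we solve
\begin{equation}\label{system}
Z=P_2^\circ(\bs CX+\bs DU+\bs\sigma)+\zeta_2,\qquad
\bs SX+\bs B^\top Y+\bs D^\top Z+\bs RU+\bs\rho=0
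\end{equation}
for $(Z,U)$ in two ways, and each time evaluate
\[
\Phi=\dot P_2X+P_2(\bs AX+\bs BU+\bs b)+\bs QX+\bs A^\top Y+\bs C^\top Z+\bs S^\top U+\bs q.
\]

{\it (a) Eliminate $U_0$ first.} The $U_0$-rows of the second equation give
\[
U_0=-\bs R_{00}^{-1}(\bs S_0X+\bs B_0^\top Y+\bs D_0^\top Z+\bs R_{02}u_2+\bs\rho_0).
\]
By (\ref{schur}), we then have $\bs AX+\bs BU+\bs b=h_2$, $\bs CX+\bs DU+\bs\sigma=h_3$, and
\[
\Phi=(\dot P_2+P_2\mc A+\mc H)X+(\mc A^\top+P_2\mc M)Y+(\mc C^\top+P_2\mc F)Z+(\mc N+P_2\mc B)u_2+P_2\mf b+\mf f.
\]
The remaining equations are $Z=P_2^\circ h_3+\zeta_2$ and $h_4=0$. Solving for $Z$ and then for $u_2$ gives (\ref{feedback}). After this substitution, the coefficient of $X$ in $\Phi$ vanishes by (\ref{ric2}), and $\Phi=\varphi$.

{\it (b) Eliminate $Z$ first.} This leaves $\bs\Sigma U+\bs LX+\bs r=0$. Computing the determinant of (\ref{system}) by both eliminations, we find
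\[
\det\bs\Sigma=\det\bs R_{00}\,\det(I-P_2^\circ\mc K)\,\det\Sigma_2.
\]
This is bounded away from zero and $\bs\Sigma$ is bounded. So $\bs\Sigma^{-1}\in L^\infty$, $\bs\Theta\in L^2$ and $U=\bs\Theta X-\bs\Sigma^{-1}\bs r$. Also
\begin{align*}
\Phi={}&(\dot P_2+P_2\bs A+\bs A^\top P_2+\bs C^\top P_2^\circ\bs C+\bs Q)X+(P_2\bs B+\bs C^\top P_2^\circ\bs D+\bs S^\top)U\\
&+\bs A^\top\eta_2+\bs C^\top(\zeta_2+P_2^\circ\bs\sigma)+P_2\bs b+\bs q.
\end{align*}
By (a), the total coefficient of $X$ is zero. As $\bs L+\bs\Sigma\bs\Theta=0$, this is (\ref{lyap2}). So $P_2$ solves (\ref{lyap}) and is symmetric. The coefficient of $U$ is therefore $\bs L^\top$, and
\[
\varphi=\bs A^\top\eta_2+\bs C^\top(\zeta_2+P_2^\circ\bs\sigma)+P_2\bs b+\bs q+\bs\Theta^\top\bs r,
\]
which is the generator of (\ref{bsde}).
\end{proof}

In \cite{LS}, a {\it non-anticipating closed-loop optimal strategy} of the leader is a feedback law in $X$, not depending on $\xi$, whose outcome minimizes $\hat J_2$ for every $\xi$. The next theorem contains \cite[Theorem 4.2]{LS} for bounded inverses. It needs a minimizer only for the given $\xi$.

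\begin{mythm}\label{leader}
Assume (A1)--(A3). Then (\ref{bsde2}) and (\ref{closed}) have unique solutions, and $(\Theta_2,v_2)\in L^2\times\mc U_2$ does not depend on $\xi$. If $\bar u_2$ minimizes $\hat J_2$, then
\[
\bar u_2=\Theta_2\bar X+v_2,
\]
where $\bar X=(\bar x,\bar p)$ solves (\ref{closed}) and $\bar x$ is the optimal state. With $Y,Z$ from (\ref{feedback}), the follower replies by
\begin{equation}\label{u1}
\bar u_1=\Theta_1\bar x-\Sigma_1^{-1}\big[(0\ \ B_1^\top)Y+(0\ \ D_1^\top)Z+\Sigma_{12}\bar u_2+e\big],
\end{equation}
and $\hat J_2(\bar u_2)$ equals
\begin{equation}\label{V2}
V_2:=\ip{P_2(t)X_0+2\eta_2(t)}{X_0}+\int\big[\ip{P_2^\circ\bs\sigma+2\zeta_2}{\bs\sigma}+2\ip{\eta_2}{\bs b}-\ip{\bs\Sigma^{-1}\bs r}{\bs r}\big]ds.
\end{equation}
\end{mythm}

\begin{proof}
The first assertion follows from Lemma \ref{same}. By that lemma and Lemma \ref{square},
\begin{equation}\label{key}
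\bs J(U)=V_2+\int\ip{\bs\Sigma\Delta}{\Delta}ds,\qquad\Delta:=U-\bs\Theta X+\bs\Sigma^{-1}\bs r.
\end{equation}
The map $U\mapsto\Delta$ is an affine bijection and $\bs\Sigma$ is invertible. So $\bs J$ has exactly one critical point, given by $\Delta=0$.

Let $\bar u_2$ minimize $\hat J_2$, and put
\begin{equation}\label{mult}
\bar v=v[\bar u_2],\qquad\bar w=-\tfrac12\Sigma_1^{-1}\nabla_vF(\bar v,\bar u_2),\qquad\bar U=(\bar v,\bar w,\bar u_2).
\end{equation}
By (\ref{lagr}), $\nabla_v\bs J=\nabla_w\bs J=0$ at $\bar U$. Since $v[\cdot]$ is affine, differentiating (\ref{anyw}) with $w=\bar w$ along lines through $\bar u_2$ gives $\nabla_{u_2}\bs J=0$ as well. Hence $\bar U$ is the critical point, and $\hat J_2(\bar u_2)=\bs J(\bar U)=V_2$. Lemma \ref{same} gives the formulas for $\bar u_2$ and $\bar X$, and (\ref{u1}) is the $w$-row of (\ref{system}).
\end{proof}

\begin{Remark}
Here, as in \cite{LS}, the representation must be understood as a statement about the outcome of a strategy. The gain itself need not be unique: if $B_1=D_1=0$, then $p\equiv0$ and the gain acting on $p$ is arbitrary.
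\end{Remark}

The value formula of \cite[Theorem 4.3]{LS} is a further instance of Lemma \ref{square}. Write (\ref{closed}) as $d\bar X=(\mathbb A\bar X+\mathbb B)ds+(\mathbb C\bar X+\mathbb D)dW$. Substitute the affine expressions for $\bar u_1,\bar u_2$ into the integrand of $J_2$, and write the result as $\ip{\mathbb Q\bar X+2\mathbb S}{\bar X}+\mathbb L$ with $\mathbb Q$ symmetric.

\begin{mycor}\label{value}
Assume (A1)--(A3). If $\hat J_2$ has a minimizer, then
\[
\min\hat J_2=\ip{\Gamma(t)X_0+2\alpha(t)}{X_0}+\int\big[\ip{\Gamma^\circ\mathbb D+2\beta}{\mathbb D}+2\ip{\alpha}{\mathbb B}+\mathbb L\big]ds,
\]
where
\begin{gather*}
\dot\Gamma+\Gamma\mathbb A+\mathbb A^\top\Gamma+\mathbb C^\top\Gamma^\circ\mathbb C+\mathbb Q=0,\qquad\Gamma(T)=\bs G,\\
-d\alpha=\big[\mathbb A^\top\alpha+\mathbb C^\top(\beta+\Gamma^\circ\mathbb D)+\Gamma\mathbb B+\mathbb S\big]ds-\beta dW,\qquad\alpha(T)=(g^2,0).
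\end{gather*}
\end{mycor}

\begin{proof}
Each $\bar u_i$ is an $L^2$ gain applied to $\bar X$ plus a process in $L^2_{\mathbb F}$, so these data are admissible. Apply Lemma \ref{square} with no control.
\end{proof}

In the notation of \cite{LS}, $\Gamma=[\Gamma_1,\Gamma_2]$, $\alpha=\alpha_1-\E\alpha_1+\E\alpha_2$ and $\beta=\beta_1$, and our $\int\mathbb L\,ds$ includes their term $\E\mc L$.

Li and Shi state no bounds on the inverses. Their theorem is instead phrased in terms of a forward adjoint process, whose existence it presupposes. By (\ref{grad}) below, that process is the solution of (\ref{p}) for $w=\bar w$. Its existence, with the usual integrability of drift and diffusion, can replace the bounds.

\begin{mypro}\label{unbounded}
Assume (A1)--(A3), except that $\Sigma_1^{-1},\Lambda,\Sigma_2^{-1}$ need only exist almost everywhere. Let the follower's problem be closed-loop solvable for every $u_2$. Let $\bar u_2$ minimize $\hat J_2$, and let $\bar w$ in (\ref{mult}) satisfy $B_1\bar w\in L^{1,2}_{\mathbb F}$ and $D_1\bar w\in L^2_{\mathbb F}$. Then (\ref{bsde2}) and (\ref{closed}) have solutions for which $\bar u_2=\Theta_2\bar X+v_2$ and (\ref{u1}) hold.
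\end{mypro}

\begin{proof}
Let $\bar X$ be the state for $\bar U$, and solve
\[
-dY=(\bs Q\bar X+\bs A^\top Y+\bs C^\top Z+\bs S^\top\bar U+\bs q)ds-ZdW,\qquad Y(T)=\bs G\bar X(T)+\bs g.
\]
This BSDE contains neither $\bar p$ nor $\bar w$. The lower halves of $Y,Z$ are $\eta_1,\zeta_1$; call the upper halves $y,z$. Applying (\ref{ito}) to $y$ and an increment of $x$ gives
\begin{equation}\label{grad}
\tfrac12\nabla F(\bar v,\bar u_2)=B^\top y+D^\top z+S^2\bar x+R^2\begin{pmatrix}\Theta_1\bar x+\bar v\\\bar u_2\end{pmatrix}+\rho^2.
\end{equation}
So the three rows of $\bs S\bar X+\bs B^\top Y+\bs D^\top Z+\bs R\bar U+\bs\rho$ are
\[
\tfrac12\nabla_vF+\Sigma_1\bar w,\qquad\Sigma_1\bar v+r_1[\bar u_2],\qquad\tfrac12\nabla_{u_2}F+N^\top\bar p+\Sigma_{12}^\top\bar w.
\]
The first two vanish by (\ref{mult}). An increment $\delta u_2$ produces increments $\delta v$ and $\delta r_1=-\Sigma_1\delta v$. Our hypothesis on $\bar w$ keeps (\ref{dual}) valid, so
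\[
\int\ip{\tfrac12\nabla_vF}{\delta v}ds=\int\ip{\bar w}{\delta r_1}ds=\int\ip{N^\top\bar p+\Sigma_{12}^\top\bar w}{\delta u_2}ds.
\]
Thus the third row represents half the derivative of $\hat J_2$ at $\bar u_2$, and it vanishes too.

Put $\eta_2=Y-P_2\bar X$ and define $\zeta_2$ by the first equation of (\ref{system}). Then (\ref{system}) holds, $\eta_2(T)=\bs g$, and $-d\eta_2=\Phi\,ds-\zeta_2dW$ by (\ref{ito}). Part (a) of the proof of Lemma \ref{same} uses no bounds, and it gives all the assertions.
\end{proof}

Corollary \ref{value} uses only this representation, so it also holds here whenever its own data are admissible.

We turn to the converse. Li and Shi attach to (\ref{ric2}) the constraints
\begin{equation}\label{pos}
I-P_2^\circ\mc K>0,\qquad\Sigma_2>0,
\end{equation}
which we have not yet used. The first matrix need not be symmetric. We use only that it has no eigenvalue in $(-\infty,0]$, which holds whether positivity refers to its quadratic form or to its spectrum.

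\begin{mythm}\label{converse}
Assume (A1)--(A3) and (\ref{pos}). Then, for every $\xi$, the control $\bar u_2=\Theta_2\bar X+v_2$ is the unique minimizer of $\hat J_2$.
\end{mythm}

\begin{proof}
At the critical point of $\bs J$, the equation $\nabla_w\bs J=0$ says $v=v[\bar u_2]$. So $\hat J_2(\bar u_2)=V_2$. In view of Theorem \ref{leader}, it remains to prove $\hat J_2\ge V_2$.

Fix a time and one component of the pairs. The symmetric matrix $\bs R_{00}$ is invertible, has size $2m_1$, and has a zero diagonal block of size $m_1$. It therefore has exactly $m_1$ positive eigenvalues. By (\ref{pos}),
\[
\det(\bs R_{00}+\lambda\bs D_0^\top P_2^\circ\bs D_0)=\det\bs R_{00}\,\det(I-\lambda P_2^\circ\mc K)\ne0,\qquad0\le\lambda\le1,
\]
so $\bs\Sigma_{00}$ also has $m_1$ positive eigenvalues. Its Schur complement in $\bs\Sigma$ is $\Sigma_2>0$, since both arise by eliminating $Z$ and $U_0$ from (\ref{system}). Hence $\bs\Sigma$ is positive definite on a subspace of dimension $m_1+m_2$. After a small perturbation, this subspace is a graph $w=K(v,u_2)$ of a linear map $K$.

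Each such $K$ works for an open set of symmetric matrices. As $\bs\Sigma,\bs\Sigma^{-1}\in L^\infty$, the values of $\bs\Sigma$ lie in a compact set of invertible matrices of the same signature. So finitely many $K$ suffice, and choosing at each time the first that works gives a bounded measurable pair $K(\cdot)$.

Given $u_2$, take $v=v[u_2]$ and impose $\Delta_w=K(\Delta_v,\Delta_{u_2})$ on the components of $\Delta$. This prescribes $w$ as an $L^2$ gain applied to $X$ plus a process in $L^2_{\mathbb F}$, so it defines some $w\in\mc U_1$. Then $\ip{\bs\Sigma\Delta}{\Delta}\ge0$, and (\ref{anyw}) and (\ref{key}) give $\hat J_2(u_2)\ge V_2$.
\end{proof}

\begin{Remark}
Theorem 4.4 of \cite{LS} solves (\ref{ric2}) in a case with $D_1=0$, so that $\mc F=\mc K=0$. Its hypothesis $\mc M<0$ cannot hold in the game, since the upper left block of $\mc M$ is zero. As a statement about arbitrary bounded coefficients with
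\[
\mc R\ge\delta I>0,\qquad\mc H\ge\mc N\mc R^{-1}\mc N^\top,\qquad\bs G\ge0,\qquad\mc M\le0,
\]
it follows from Lemma \ref{square}. Indeed, (\ref{ric2}) is then the Riccati equation of the homogeneous nonnegative functional with $(A,C,Q,G)=(\mc A,\mc C,\mc H,\bs G)$, $B=(\mc B\ \ (-\mc M)^{1/2})$, $D=(\mc D\ \ 0)$, $S^\top=(\mc N\ \ 0)$ and $R=\diag(\mc R,I)$. For small $\varepsilon>0$, this equation is locally Lipschitz, with $\Sigma$ uniformly positive, on the symmetric pairs $P>-\varepsilon I$. Along its maximal solution, (\ref{identity}) gives $\ip{P(\tau)\xi}{\xi}=\min_uJ(\tau,\xi;u)\in[0,J(\tau,\xi;0)]$. So the unique local solution stays nonnegative and bounded, and extends to $[t,T]$.
\end{Remark}

\section{Concluding remarks}

Completing the square around an arbitrary feedback gain reduces the follower's closed-loop optimality to three pointwise conditions (Theorem \ref{follower}). Under (A1)--(A3), the same identity applies to the leader's Lagrangian. Its unique critical point gives the only possible optimal control and its value (Theorem \ref{leader}), and under (\ref{pos}) its signature shows that this control is optimal (Theorem \ref{converse}). The factors $(I-P_2^\circ\mc K)^{-1}$ come only from the order in which the linear system (\ref{system}) is solved. As in \cite{LS}, solvability of the leader's Riccati equations remains a hypothesis in the general case.

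\begin{thebibliography}{99}\small
\bibitem{CS} W. Chen, J. Shi, General leader-follower linear-quadratic stochastic graphon games with indefinite control weights. arXiv:2609.24185.
\bibitem{HJX} M. Hu, S. Ji, X. Xue, Linear quadratic problems for fully coupled forward-backward stochastic control systems. arXiv:1902.09758.
\bibitem{LSY} X. Li, J. Sun, J. Yong, Mean-field stochastic linear quadratic optimal control problems: closed-loop solvability. {\it Probab. Uncertain. Quant. Risk}, 1, 2016. Numbering as in arXiv:1602.07825.
\bibitem{LS21} Z. Li, J. Shi, Linear quadratic leader-follower stochastic differential games: closed-loop solvability. arXiv:2107.05240.
\bibitem{LS} Z. Li, J. Shi, Closed-loop solvability of linear quadratic mean-field type Stackelberg stochastic differential games. arXiv:2303.07544.
\bibitem{LJZ} Y. Lin, X. Jiang, W. Zhang, An open-loop Stackelberg strategy for the linear quadratic mean-field stochastic differential game. {\it IEEE Trans. Automat. Control}, 64, 97--110, 2019.
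\bibitem{Lu} Q. L\"u, Well-posedness of stochastic Riccati equations and closed-loop solvability for stochastic linear quadratic optimal control problems. {\it J. Differential Equations}, 267, 180--227, 2019.
\bibitem{LMW} Q. L\"u, B. Ma, H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach. arXiv:2604.22317.
\bibitem{MM} A. Marcet, R. Marimon, Recursive contracts. {\it Econometrica}, 87, 1589--1631, 2019.
\bibitem{St} H. von Stackelberg, {\it Marktform und Gleichgewicht}. Springer, Vienna, 1934.
\bibitem{SLY} J. Sun, X. Li, J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. {\it SIAM J. Control Optim.}, 54, 2274--2308, 2016.
\bibitem{SWW} J. Sun, H. Wang, J. Wen, Zero-sum Stackelberg stochastic linear-quadratic differential games. arXiv:2109.14893.
\bibitem{SY} J. Sun, J. Yong, Linear quadratic stochastic differential games: open-loop and closed-loop saddle points. {\it SIAM J. Control Optim.}, 52, 4082--4121, 2014.
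\bibitem{SW} L. E. O. Svensson, N. Williams, Monetary policy with model uncertainty: distribution forecast targeting. NBER Working Paper 11733, 2005.
\bibitem{Y02} J. Yong, A leader-follower stochastic linear quadratic differential game. {\it SIAM J. Control Optim.}, 41, 1015--1041, 2002.
\bibitem{Y13} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations. {\it SIAM J. Control Optim.}, 51, 2809--2838, 2013.
\end{thebibliography}

\end{document}
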